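\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools,tikz-cd,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{A Signature Criterion for Mutation-Acyclicity of Totally Proper Quivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An oriented triangle with Markov constant greater than $4$ is mutation-acyclic. We extend this criterion to every rank for totally proper quivers, the quivers on which the Markov-type invariants of Fomin and Neville are defined. This class contains all mutation-acyclic quivers. We prove that a totally proper quiver with unipotent companion $U$ is mutation-acyclic whenever $U+U^T$ has at most one nonpositive eigenvalue. In rank 3 this recovers the criterion of Beineke, Br\"ustle, and Hille. In rank 4 it shows that a totally proper quiver with Markov invariant $M$ and exchange matrix $B$ is mutation-acyclic if $4M>\det B+16$. With two negative eigenvalues, no invariant of the congruence class of $U$ can decide the question in rank $n\geq5$. For each such $n$ we construct a tree quiver and infinitely many totally proper, non-mutation-acyclic mutation classes, all with integrally congruent unipotent companions.
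\end{abstract}

\maketitle

\section{Introduction}

Quiver mutation is the combinatorial operation behind cluster algebras \cite{FZ}, and few quantities are known that it preserves. The most useful one is defined for three vertices. An oriented triangle with weights $x,y,z$ has \emph{Markov constant} $C=x^2+y^2+z^2-xyz$. By a theorem of Beineke, Br\"ustle, and Hille \cite{BBH}, it can be mutated to an acyclic quiver exactly when $C>4$ or one of its weights is $1$.

Armstrong-Williams, Hirst, Jackson, and Lee \cite{AHJL1} trained classifiers to recognize mutation-acyclic quivers on four vertices. They suggested that an invariant resembling the Markov constant lies behind the success of these experiments. They later proved that no finite system of polynomial conditions on the weights decides mutation-acyclicity for all quivers of a given rank $n\geq4$ \cite{AHJL2}. This result leaves two possibilities open. A polynomial criterion might hold on the quivers that possess a Markov invariant, and a finer arithmetic invariant might decide the question. This paper addresses both.

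The invariants in question are due to Fomin and Neville \cite{FN}. A cyclic ordering of the vertices of a quiver gives a unipotent integer matrix $U$. If the ordering is \emph{totally proper}, then the integral congruence class of $U$ is a mutation invariant. It determines an Alexander polynomial and a Markov invariant. Neville \cite{Nev} proved that every mutation-acyclic quiver has a totally proper ordering, so these invariants can show that a quiver is \emph{not} mutation-acyclic.

Our main result, Theorem~\ref{thm:main}, goes in the other direction. A totally proper quiver of any rank is mutation-acyclic if $U+U^T$ has at most one nonpositive eigenvalue. In rank 3, where every quiver has a totally proper ordering, this one condition accounts for both clauses of the criterion of \cite{BBH}. For totally proper quivers of rank 4, it gives a polynomial inequality that plays the part of $C>4$ (Corollary~\ref{cor:four}). In higher rank the condition is sufficient but not necessary.

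Our second result, Theorem~\ref{thm:sharp}, shows that a second negative eigenvalue changes the situation completely. In every rank $n\geq5$, there is a tree quiver of signature $(n-2,2)$ that shares the congruence class of $U$ with infinitely many totally proper, non-mutation-acyclic classes. In these ranks, therefore, the invariants of \cite{FN} neither detect mutation-acyclicity nor determine a mutation class up to finitely many choices.

The closest earlier results are those of Barot, Geiss, and Zelevinsky \cite{BGZ} on positive definite forms and of Seven \cite{Sev} on semidefinite forms. They recognize the finite and affine types, and they need hypotheses on only one quiver of the class. The new case of Theorem~\ref{thm:main} is signature $(n-1,1)$. Felikson and Tumarkin used reflection groups to treat rank 3 \cite{FT19}, and to give a descent in the class of an acyclic quiver with all weights at least $2$ \cite{FT18}. Our descent shortens the translation length of a Coxeter element in hyperbolic space. It uses the positive eigenvectors familiar from wild quivers \cite{Rin}, and the mirrors that cross the axis of a Coxeter element, which also appear in work on dual Artin groups \cite{DPS}. The proof of Theorem~\ref{thm:sharp} uses a variant of the forks of Warkentin \cite{War}; see \cite{Erv} for another variant.

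In \S\ref{sec:bg} we recall quiver mutation and cyclic orderings. In \S\ref{sec:ext} we describe the totally proper quivers obtained by adding one vertex to an acyclic quiver. The two theorems are proved in \S\ref{sec:one} and \S\ref{sec:two}, and \S\ref{sec:conc} lists what remains open.

\section{Background}\label{sec:bg}

\subsection{Quivers and Mutation}\mbox{}\\
A \emph{quiver} $Q$ of \emph{rank} $n$ is a directed multigraph on $n$ vertices without loops or oriented 2-cycles. Its \emph{exchange matrix} $B=(b_{ij})$ is skew-symmetric, and $b_{ij}>0$ means that there are $b_{ij}$ arrows $i\to j$. The numbers $|b_{ij}|$ are the \emph{weights}. If $i\to j$, then $i$ is an \emph{in-neighbor} of $j$ and $j$ is an \emph{out-neighbor} of $i$. We write $Q\setminus k$ for the full subquiver obtained by deleting $k$.

\begin{definition}
The \emph{mutation} $\mu_j$ adds $b_{ij}b_{jk}$ to $b_{ik}$ for each path $i\to j\to k$, and then reverses the arrows at $j$. A quiver is \emph{mutation-acyclic} if some sequence of mutations removes all of its oriented cycles, and \emph{non-mutation-acyclic} otherwise.
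\end{definition}

\begin{proposition}\label{prop:known}\mbox{}
\begin{enumerate}
\item \cite{BBH} An oriented triangle with weights $x,y,z\geq2$ and Markov constant at most $4$ is non-mutation-acyclic.
\item \cite[Corollary 5.3]{BMR} Full subquivers of mutation-acyclic quivers are mutation-acyclic.
\end{enumerate}
\end{proposition}

\subsection{Cyclic Orderings}\mbox{}\\
The definitions in this subsection are those of \cite{FN}. A \emph{cyclic ordering} is obtained by placing the vertices at distinct points of the circle $\R/\Z$, whose positive direction we call clockwise. An arrow $i\to j$ has a length $\ell(i,j)\in(0,1)$, the clockwise distance from $i$ to $j$. The \emph{winding number} of a cycle in the underlying graph is the sum of the lengths of its arrows, where an arrow traversed backwards counts negatively. It is an integer. A \emph{wiggle} exchanges two consecutive vertices of the circle that are not adjacent in $Q$. We consider cyclic orderings up to wiggles.

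\begin{definition}
A vertex $j$ is \emph{proper} if, after suitable wiggles, $\ell(i,j)+\ell(j,k)<1$ for every path $i\to j\to k$. The \emph{proper mutation} at $j$ then applies $\mu_j$ and moves $j$ clockwise past its former out-neighbors, without passing its former in-neighbors. A quiver with a cyclic ordering is \emph{totally proper} if every vertex is proper after every sequence of proper mutations.
\end{definition}

Proper mutation is a well-defined involution on wiggle classes \cite[\S6]{FN}. At a source or a sink it leaves the cyclic ordering unchanged. Whenever we mutate a totally proper quiver, we mean proper mutation.

Cut the circle to obtain a linear ordering $1,\dots,n$. The \emph{unipotent companion} is the upper triangular matrix $U$ with diagonal entries $1$ and with $u_{ij}=-b_{ij}$ for $i<j$.

\begin{theorem}\label{thm:FN}\mbox{}
\begin{enumerate}
\item \cite[Theorem 2.14]{FN} Two cyclic orderings of a quiver are related by wiggles if and only if they give every cycle the same winding number.
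\item \cite[\S4 and Theorem 7.1]{FN} The congruence class $\{g^TUg: g\in \mathrm{GL}_n(\Z)\}$ does not depend on the cut, and is unchanged by wiggles and proper mutations.
\item \cite[Theorem 1.1]{Nev} Every mutation-acyclic quiver has a totally proper ordering.
\end{enumerate}
\end{theorem}

We call a cyclic ordering \emph{standard} if every oriented chordless cycle, traversed along its arrows, has winding number $1$, and every other chordless cycle has winding number $0$. Chordless cycles generate the first homology of a graph, so a quiver has at most one standard ordering up to wiggles. For an acyclic quiver, any topological ordering is standard, and all cycles have winding number $0$. The next lemma is essentially contained in \cite[\S\S12, 14]{FN}.

\begin{lemma}\label{lem:standard}
Total properness passes to full subquivers, and is preserved when all arrows and the cyclic ordering are reversed. A totally proper ordering is standard.
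\end{lemma}

\begin{proof}
Wiggles and proper mutations are compatible with restriction and with reversal, which gives the first statement. For the second, we may therefore assume that $Q$ is a chordless cycle, and we use induction on its length.

If every vertex is a source or a sink, mutate at a source. The cycle stays non-oriented and keeps its winding number. So we may assume that there is a path $i\to j\to k$. After wiggles, $\ell(i,j)+\ell(j,k)$ is the clockwise distance from $i$ to $k$. This settles the case of a triangle. For a longer cycle, mutate at $j$ and delete $j$. The result is a shorter chordless cycle with the same winding number, and it is oriented exactly when $Q$ is.
\end{proof}

\subsection{The Symmetric Form}\mbox{}\\
Put $G=U+U^T$. Let $V$ be the real vector space with basis $v_1,\dots,v_n$ and symmetric form $(v_i,v_j)=G_{ij}$. A vector $\beta$ with $(\beta,\beta)=2$ defines the reflection $s_\beta(y)=y-(y,\beta)\beta$, and we write $s_i=s_{v_i}$. The coordinates of $y'=s_1\cdots s_n(y)$ satisfy
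\[
y_i'=-y_i-\sum_{j<i}G_{ij}y_j-\sum_{j>i}G_{ij}y_j'.
\]
This gives the classical identity
\begin{equation}\label{eq:cox}
s_1\cdots s_n=-U^{-1}U^T.
\end{equation}

\begin{definition}
For a quiver $Q$ with a cyclic ordering, let $\nu(Q)$ be the number of nonpositive eigenvalues of $G$, counted with multiplicity. Let $\rho(Q)$ be the spectral radius of \eqref{eq:cox}.
\end{definition}

By Theorem~\ref{thm:FN}(2), both numbers are invariant under proper mutation. By eigenvalue interlacing, $\nu$ does not increase on passing to a full subquiver.

\begin{ex}\label{ex:three}
Let $Q$ be an oriented triangle with its standard ordering. Then $\det G=8-2C$. If $C>4$, then $G$ has signature $(2,1)$. If some weight is $1$, then $G$ has a positive definite principal $2\times2$ submatrix. In both cases $\nu(Q)\leq1$.

If $Q$ is an acyclic quiver of rank 3 with a topological ordering, then $2I-G$ is a nonnegative matrix of trace zero. By the Perron--Frobenius theorem its middle eigenvalue is at most $0$, so $\nu(Q)\leq1$. The criterion of \cite{BBH} therefore says that a quiver of rank 3 is mutation-acyclic if and only if $\nu\leq1$.
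\end{ex}

\begin{ex}\label{ex:four}
In rank 4, the \emph{Markov invariant} of \cite{FN} is
\[
M=\sum_{i<j}b_{ij}^2+\sum_{i<j<k}b_{ij}b_{jk}b_{ik}+b_{12}b_{23}b_{34}b_{14}.
\]
Expanding the determinant gives
\begin{equation}\label{eq:det}
\det G=\det B-4M+16.
\end{equation}
For the oriented 4-cycle with weights $a,b,a,b\geq2$ and its standard ordering, $\det G=(a^2+b^2-4)^2$ and $\nu=2$. These are the non-mutation-acyclic box quivers of \cite{AHJL1,War}.
\end{ex}

\section{Adding a Vertex to an Acyclic Quiver}\label{sec:ext}

In this section $Q$ is totally proper, $Q\setminus k$ is acyclic, and $H$ is a connected component of $Q\setminus k$. No assumption is made on $\nu(Q)$. The words \emph{neighbor}, \emph{in-neighbor}, and \emph{out-neighbor} refer to neighbors of $k$ that lie in $H$.

A \emph{flip} is a mutation of $Q$ at a source or a sink of $H$. It keeps $Q\setminus k$ acyclic and changes only arrows inside $H\cup\{k\}$. In a sequence of flips at sinks, two adjacent vertices are flipped alternately. Since $H$ is connected, such a sequence must terminate if some vertex is never flipped. The same is true for flips at sources.

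Place $k$ at $0\in\R/\Z$. By Lemma~\ref{lem:standard}, every cycle of $H$ has winding number $0$. Hence the positions of the vertices lift to a function $\theta\colon H\to\R\setminus\Z$ with $\theta(j)-\theta(i)=\ell(i,j)$ for every arrow $i\to j$. Define the \emph{level} of a neighbor $i$ by
\[
\lev(i)=\begin{cases}\lfloor\theta(i)\rfloor&\text{if }k\to i,\\ \lceil\theta(i)\rceil&\text{if }i\to k.\end{cases}
\]
A cycle that goes from $k$ to $i$, through $H$ to $j$, and back to $k$ has winding number $\lev(j)-\lev(i)$. Thus the levels are well defined up to a common constant and are unaffected by wiggles. Reversing the arrows and the ordering negates the levels, so each statement below has a dual.

\begin{lemma}\label{lem:levels}\mbox{}
\begin{enumerate}
\item If $H$ contains a directed path from a neighbor $i$ to a neighbor $j$, then $\lev(i)\leq\lev(j)$.
\item Let $j$ be a sink of $H$. If $j$ is not an in-neighbor, then flipping $j$ changes no level. If $j$ is an in-neighbor of level $\beta$, then after the flip each neighbor either has its old level or has level $\beta-1$ or $\beta$.
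\end{enumerate}
\end{lemma}

\begin{proof}
(1) A shortest directed path has no chords, because $H$ is acyclic. Cut it at the neighbors that it meets. Each piece forms a chordless cycle with $k$, and this cycle has winding number $0$ or $1$ by Lemma~\ref{lem:standard}.

(2) In the first case $j$ is a sink of $Q$. The ordering is unchanged, $\theta(j)$ decreases by $1$, and $\lceil\theta(j)-1\rceil=\lfloor\theta(j)\rfloor$. In the second case, choose an ordering that exhibits $j$ as proper. Then $\beta-1<\theta(i)<\theta(j)<\beta$ for each arrow $i\to j$. The mutation moves $j$ just past $k$, and the new value of $\theta(j)$ is slightly above $\beta-1$. Only $j$ and these vertices $i$ have their arrows to $k$ changed, and all of them now lie in $(\beta-1,\beta)$.
\end{proof}

\begin{lemma}\label{lem:push}
Suppose that all levels are at least $\alpha_0$, and that some in-neighbor $y$ has level $\alpha$. Then, after a sequence of flips, all levels lie in $[\alpha_0,\alpha]$.
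\end{lemma}

\begin{proof}
As long as possible, flip a sink of $H$ that is not an in-neighbor of level at most $\alpha$. By Lemma~\ref{lem:levels}(2), this creates no new level below $\alpha$.

A flip at a sink $j\neq y$ changes $b_{yk}$ only if $y\to j\to k$. In that case $y,j,k$ form a non-oriented triangle, so $\lev(j)=\alpha$ and $j$ is not flipped. Hence $y$ remains an in-neighbor of level $\alpha$. It is never flipped, and the process terminates. At the end every sink of $H$ is an in-neighbor of level at most $\alpha$. Every vertex has a directed path to a sink, so Lemma~\ref{lem:levels}(1) finishes the proof.
\end{proof}

\begin{proposition}\label{prop:dichotomy}
Suppose that no sequence of flips makes the subquiver on $H\cup\{k\}$ acyclic. Then the following statements hold.
\begin{enumerate}
\item After every sequence of flips, no source of $H$ is an in-neighbor and no sink of $H$ is an out-neighbor.
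\item After some sequence of flips, all out-neighbors have a common level $\alpha$, and all in-neighbors have level $\alpha+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
After any flips there is an oriented cycle in $H\cup\{k\}$. It passes through $k$ and has positive winding number, so the levels are never all equal. By Lemma~\ref{lem:push} and its dual,
\begin{equation}\label{eq:extreme}
\text{no in-neighbor ever has minimal level, and no out-neighbor ever has maximal level.}
\end{equation}

(1) Suppose that a source $y$ of $H$ is an in-neighbor. Flip sources other than $y$ as long as possible. None of them is adjacent to $y$, so $y$ remains a source and an in-neighbor. At the end it is the only source. It then has minimal level by Lemma~\ref{lem:levels}(1), contradicting \eqref{eq:extreme}. The statement about sinks is dual.

(2) Let $\alpha$ be the minimal level. In the underlying graph of $H$, take a shortest path from a neighbor of level $\alpha$ to a neighbor of higher level. With $k$ it forms a chordless cycle of positive winding number. By Lemma~\ref{lem:standard}, this cycle is oriented and has winding number $1$. So the path ends at an in-neighbor of level $\alpha+1$. Now apply Lemma~\ref{lem:push} and \eqref{eq:extreme}.
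\end{proof}

\section{Results}

\subsection{One Nonpositive Eigenvalue: Detecting Mutation-Acyclicity}\label{sec:one}\mbox{}\\
We use some standard facts about a form of signature $(n-1,1)$. One sheet of $\{p:(p,p)=-1\}$ is a hyperbolic space, with $\cosh\operatorname{dist}(p,q)=-(p,q)$. Every product $g$ of reflections $s_\beta$ preserves this sheet. Either $g$ fixes a nonzero vector and has spectral radius $1$, or it is \emph{hyperbolic}. A hyperbolic element has isotropic eigenvectors with eigenvalues $\lambda^{\pm1}$, where $\lambda>1$ is its spectral radius. It acts orthogonally on the positive definite complement of these two vectors. It also satisfies $\operatorname{dist}(p,gp)\geq\log\lambda$, with equality exactly on its \emph{axis}, the geodesic spanned by the two eigenvectors.

\begin{theorem}\label{thm:main}
Let $Q$ be a totally proper quiver of any rank. If $U+U^T$ has at most one nonpositive eigenvalue, then $Q$ is mutation-acyclic.
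\end{theorem}

\begin{proof}
We use induction on the rank $n$. The cases $n\leq2$ are trivial. Suppose that $n\geq3$ and that $Q$ is non-mutation-acyclic.

\smallskip
\emph{Step 1: choosing a vertex.} If $G$ is singular, then it is positive semidefinite of corank one. In that case choose $k$ so that the form of $Q\setminus k$ is positive definite. If $G$ is nonsingular, replace $Q$ by a quiver in its class and choose $k$ so that $\rho(Q\setminus k)$ is as small as possible. The minimum exists because only finitely many monic integer polynomials of degree $n-1$ have all their roots in a given disc. Mutations at vertices other than $k$ preserve these choices. In both cases,
\begin{equation}\label{eq:rad}
\text{no nonzero vector in the radical of $V$ is supported on $Q\setminus k$.}
\end{equation}

By induction, we may mutate until $Q\setminus k$ is acyclic. Treat its components $H$ one at a time. Suppose first that flips can make $H\cup\{k\}$ acyclic. Perform them, and if $k$ is adjacent to $H$, continue flipping sources of $H\cup\{k\}$ other than $k$ until $k$ is the only source. All neighbors in $H$ are then out-neighbors of the same level. If flips cannot make $H\cup\{k\}$ acyclic, apply Proposition~\ref{prop:dichotomy}(2).

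Since $Q$ is non-mutation-acyclic, some component is of the second kind. Fix such a component $H$, and number its vertices $1,\dots,m$ in topological order. Let $R$ be the union of the other components, also in topological order. The cyclic ordering
\begin{equation}\label{eq:order}
(k,1,2,\dots,m,R)
\end{equation}
gives level $0$ to all out-neighbors and level $1$ to all in-neighbors. It therefore has the same winding numbers as the given ordering. By Theorem~\ref{thm:FN}(1), we may use it from now on.

Let $V_H$ be the span of $v_1,\dots,v_m$, and let $U_H$ be the corresponding block of $U$. Put $\chi(y,z)=y^TU_Hz$ for $y,z\in V_H$, and let $c=s_1\cdots s_m$. By \eqref{eq:cox}, $c$ acts on $V_H$ as $-U_H^{-1}U_H^T$, so it preserves $\chi$. Moreover, for $y\in V_H$,
\begin{equation}\label{eq:eigen}
cy=\lambda y\quad\Longrightarrow\quad (U_H+U_H^T)y=(1-\lambda)U_Hy=(1-\lambda^{-1})U_H^Ty.
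\end{equation}

\smallskip
\emph{Step 2: a nonnegative orbit.} Define a linear function $x$ on $V_H$ by $x(v_j)=b_{kj}=-(v_k,v_j)$. By Proposition~\ref{prop:dichotomy}(1), $x(v_1)\geq0$. So the flip at $1$ negates $b_{k1}$ and adds $b_{k1}b_{1j}$ to every other $b_{kj}$. In other words, it replaces $x$ by $x\circ s_1$. The ordering becomes $(k,2,\dots,m,1,R)$.

Flipping $1,\dots,m$ in turn thus restores both $H$ and the ordering \eqref{eq:order}, and replaces $x$ by $x\circ c$. By the statement about sinks in Proposition~\ref{prop:dichotomy}(1), flipping $m,\dots,1$ in turn has the inverse effect. For each $r\in\Z$ we obtain a quiver $Q_r$ in the class of $Q$, with ordering \eqref{eq:order}, in which $x$ is replaced by $x\circ c^r$.

Let $d_j\geq0$ be the value of $b_{kj}$ just before $j$ is flipped in the sequence $1,\dots,m$. Then $d_j=x(v_j)+\sum_{i<j}d_ib_{ij}$, which says that $x=\chi(d,\cdot)$. In particular $d\neq0$. The same construction for $Q_r$ yields the vector $c^{-r}d$. Hence
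\begin{equation}\label{eq:positive}
c^rd\text{ has nonnegative integer coordinates for every }r\in\Z.
\end{equation}

The orbit of $d$ is infinite. Otherwise, let $e\neq0$ be the sum of its $h$ elements. Then $ce=e$, so $e$ is orthogonal to $V_H$ by \eqref{eq:eigen}. Since $c$ preserves $\chi$,
\[
h\,x(e)=\chi(e,e)=\tfrac12(e,e)=0.
\]
So $e$ is also orthogonal to $v_k$. It is clearly orthogonal to the vectors indexed by $R$, and this contradicts \eqref{eq:rad}.

\smallskip
\emph{Step 3: two mirrors cross the axis of $c$.} Since the orbit of $d$ is infinite, $V_H$ is not positive definite. Suppose that it is semidefinite, with radical $\R\delta$. Then $c$ has finite order $h$ on $V_H/\R\delta$, so there is a constant $\kappa$ with $c^{hr}d=d+r\kappa\delta$ for all $r\in\Z$. Now \eqref{eq:positive} forces $\kappa=0$, which makes the orbit finite. Therefore $V_H$ has a negative eigenvalue. As $\nu(Q)\leq1$, the spaces $V_H$ and $V$ have signatures $(m-1,1)$ and $(n-1,1)$. In particular, $\rho(Q\setminus k)$ was chosen minimal in Step 1.

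By \eqref{eq:eigen}, $c$ fixes no nonzero vector of $V_H$. So it is hyperbolic, with spectral radius $\lambda$ satisfying $1<\lambda\leq\rho(Q\setminus k)$. Write
\[
d=y^++y^-+d_0,\qquad cy^\pm=\lambda^{\pm1}y^\pm,
\]
where $d_0$ is orthogonal to both isotropic eigenlines. Neither $y^+$ nor $y^-$ vanishes, because a bounded half-orbit of integer vectors would be periodic. By \eqref{eq:positive}, the vectors $y^\pm=\lim_{r\to\infty}\lambda^{-r}c^{\pm r}d$ are nonnegative. The equations $(\lambda^{\pm1}U_H+U_H^T)y^\pm=0$ show that if one coordinate vanishes, then so do the coordinates at all adjacent vertices. Since $H$ is connected, $y^+$ and $y^-$ are strictly positive.

Let $z$ be the Perron--Frobenius vector of the weighted graph $H$. It is a positive eigenvector of $U_H+U_H^T$ for the negative eigenvalue, so $(z,z)<0$ and $(z,y^\pm)<0$. Thus $y^+$ and $y^-$ lie on the same half of the isotropic cone, and
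\[
(d,y^+)=(d,y^-)=(y^+,y^-)<0.
\]
From \eqref{eq:eigen} we obtain
\[
(v_1,y^\pm)=(1-\lambda^{\mp1})\,y^\pm_1,\qquad
(v_k,y^\pm)=-\chi(d,y^\pm)=\frac{(d,y^\pm)}{\lambda^{\pm1}-1}.
\]
It follows that
\begin{equation}\label{eq:signs}
(v_1,y^+)>0>(v_1,y^-),\qquad (v_k,y^+)<0<(v_k,y^-).
\end{equation}

\smallskip
\emph{Step 4: the descent.} By \eqref{eq:signs}, some positive combination $p$ of $y^+$ and $y^-$ satisfies $(p,p)=-1$ and $(p,v_k)=0$. The number $(p,c^rv_1)=(c^{-r}p,v_1)$ is positive for $r\ll0$ and negative for $r\gg0$. So we can choose $r$ such that $\beta=c^rv_1$ satisfies
\[
(p,\beta)<0\leq(cp,\beta).
\]

The symmetric form of $Q_r\setminus1$ is the Gram matrix of the linearly independent vectors $v_k$, $c^rv_2,\dots,c^rv_m$, and $v_j$ for $j\in R$. The ordered product of their reflections is
\[
s_k\cdot c^r(s_1c)c^{-r}\cdot c_R=s_ks_\beta c\,c_R,
\]
where $c_R$ is the ordered product over $R$. This element is conjugate to $g=s_\beta c\,c_Rs_k$. Hence $\rho(Q_r\setminus1)$ is at most the spectral radius of $g$.

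The reflection $s_k$ fixes $p$, and $c_R$ fixes $V_H$ pointwise. Therefore $gp=s_\beta cp$, and
\[
\cosh\operatorname{dist}(p,gp)=-(p,cp)+(p,\beta)(cp,\beta)\leq-(p,cp)=\cosh\log\lambda.
\]
So the spectral radius of $g$ is at most $\lambda$.

Suppose that it equals $\lambda$. Then $(cp,\beta)=0$, so $gp=cp$, and $p$ lies on the axis of $g$. Thus $g$ and $c$ translate the same geodesic by the same amount, and $gy^+=cy^+$. Writing this as $c\,c_Rs_ky^+=s_\beta cy^+$, we find
\[
(y^+,v_k)\,c\,c_Rv_k=(cy^+,\beta)\,\beta.
\]
By \eqref{eq:signs}, the left side has a nonzero coefficient of $v_k$. The right side lies in $V_H$, so this is impossible.

We conclude that $\rho(Q_r\setminus1)<\lambda\leq\rho(Q\setminus k)$, which contradicts the choice made in Step 1.
\end{proof}

\begin{corollary}\label{cor:four}
A totally proper quiver of rank 4 with $4M>\det B+16$ is mutation-acyclic.
\end{corollary}

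\begin{proof}
Some three of the four vertices span an acyclic subquiver. By Lemma~\ref{lem:standard} and Example~\ref{ex:three}, $G$ has at least two positive eigenvalues. By \eqref{eq:det}, $\det G<0$. So $G$ has signature $(3,1)$, and Theorem~\ref{thm:main} applies.
\end{proof}

Total properness cannot be replaced by properness of a single quiver. The positive odd members of the family in \cite[Theorem 3.2 and Remark 3.3]{AHJL2} are proper, have $M=12$ and $\det B=16$, and are non-mutation-acyclic. In fact, when $\nu\leq1$, total properness is exactly the condition needed.

\begin{corollary}\label{cor:iff}
Let $Q$ have a standard ordering with $\nu(Q)\leq1$. Then $Q$ is mutation-acyclic if and only if this ordering is totally proper.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:main}. Conversely, a mutation-acyclic quiver has a totally proper ordering by Theorem~\ref{thm:FN}(3). That ordering is standard, so it agrees with the given one up to wiggles.
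\end{proof}

For such a quiver, a breadth-first search by proper mutations always decides mutation-acyclicity. It reaches either an acyclic quiver or a vertex that is not proper.

\subsection{Two Negative Eigenvalues: Limits of the Invariants}\label{sec:two}\mbox{}\\
Fix $n\geq5$ and put $m=n-4$. For an integer $t\geq0$, let $P_t$ be the quiver
\[
\begin{tikzcd}[row sep={3em,between origins}, column sep={7em,between origins}]
2 & & 4\\
& 1 & \\
3 & & 5
\arrow[from=2-2, to=1-1, "m(t+1)"']
\arrow[from=2-2, to=3-1, "mt"]
\arrow[from=1-1, to=3-1, "3"']
\arrow[from=2-2, to=1-3, "m(2t+1)"]
\arrow[from=1-3, to=3-3, "3"]
\arrow[from=3-3, to=2-2, "3mt"]
\end{tikzcd}
\]
together with two arrows $1\to j$ for each $j=6,\dots,n$. We give it the ordering $(1,2,\dots,n)$, which is standard. The underlying graph of $P_0$ is a tree, so $P_0$ is acyclic and totally proper.

\begin{theorem}\label{thm:sharp}
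For every $n\geq5$, the following statements hold.
\begin{enumerate}
\item The unipotent companions of all the $P_t$ are integrally congruent, and their symmetric form has signature $(n-2,2)$.
\item For $t\geq2$, the quiver $P_t$ is totally proper and non-mutation-acyclic.
\item The quivers $P_t$ with $t\geq2$ lie in distinct mutation classes, even up to relabeling.
\end{enumerate}
\end{theorem}

The main task is to prove total properness. Consider an oriented triangle with weights $a,b$ at a vertex $j$ and weight $e$ opposite to $j$. We say that it is \emph{ascending at $j$} if $ab-e>\max\{a,b,e\}$.

\begin{definition}
A \emph{multifork} is a quiver $Q$ with a set of vertices $D$ such that
\begin{enumerate}
\item no weight equals $1$,
\item no arrow joins two vertices of $D$, and $Q\setminus D$ is acyclic,
\item every path $i\to d\to o$ with $d\in D$ lies in an oriented triangle that is ascending at $i$ and at $o$.
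\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:fork}
A multifork $(Q,D)$ has a standard ordering, in which every vertex is proper. Let $j\notin D$, and let $D_0$ be the set of vertices of $D$ that are not adjacent to $j$. Then $(\mu_jQ,\{j\}\cup D_0)$ is a multifork. The proper mutation at $j$ takes the standard ordering to the standard ordering, and decreases no weight.
\end{lemma}

\begin{proof}
List $D$ first, in any order, and then $A=Q\setminus D$ in topological order. The winding number of a cycle is then the signed number of its arrows that point into $D$. If a chordless cycle contains a path $i\to d\to o$ with $d\in D$, then it is an oriented triangle of winding number $1$. Any other chordless cycle is non-oriented and meets $D$ only in its own sources and sinks, so it has winding number $0$. Thus the ordering is standard.

Each $d\in D$ is proper, since its out-neighbors precede its in-neighbors by (3). For $j\notin D$, let $D_{\rm out}$ and $D_{\rm in}$ be its out-neighbors and in-neighbors in $D$. The ordering $(D_{\rm out},D_0,D_{\rm in},A)$ shows that $j$ is proper. The proper mutation at $j$ produces the cyclic ordering
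\begin{equation}\label{eq:neworder}
(j,\ D_0,\ D_{\rm in},\ A\setminus j,\ D_{\rm out}).
\end{equation}

For each path $p\to j\to q$ in $Q$, we claim that the new entry satisfies
\begin{equation}\label{eq:grow}
b'_{pq}=b_{pq}+b_{pj}b_{jq}>\max\{b_{pj},\,b_{jq},\,|b_{pq}|\}.
\end{equation}
If $b_{pq}\geq0$, this follows from (1). Otherwise $p,j,q$ form an oriented triangle. This triangle meets $D$, so it is ascending at $j$ by (3). Hence no weight decreases, and condition (1) persists.

Next we show that $(D_{\rm in},A\setminus j,D_{\rm out})$ is a topological order in $\mu_jQ$. The arrows $p\to q$ in \eqref{eq:grow} point forward. An old arrow that points backward has one of two forms: $i\to d$ with $d\in D_{\rm in}$, or $d\to o$ with $d\in D_{\rm out}$. By (3) it forms an oriented triangle with $j$, so it is reversed by \eqref{eq:grow}. This proves condition (2) for the new pair.

It remains to check condition (3). A new path $q\to j\to p$ lies in an oriented triangle whose strictly largest weight is opposite to $j$, by \eqref{eq:grow}. Since all three weights are at least $2$, this triangle is ascending at $p$ and at $q$. Now take a path $i\to d\to o$ with $d\in D_0$. The arrows at $d$ are unchanged. The entry $b_{oi}$ does not decrease, because a path $i\to j\to o$ would create an oriented triangle in $A$. So the triangle remains ascending at $i$ and at $o$.

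Thus the new pair is a multifork, and \eqref{eq:neworder} is standard by the first paragraph.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(1) The block of $U$ on the vertices $2,3,4,5$ is the matrix $K$ below. The part of the first row of $U$ above this block is $-mx_t$, where $x_t=(t+1,\,t,\,2t+1,\,-3t)$. Put
\[
K=\begin{pmatrix}1&-3&0&0\\0&1&0&0\\0&0&1&-3\\0&0&0&1\end{pmatrix},\qquad
N=\begin{pmatrix}-3&2&-1&-1\\-2&3&1&-4\\4&-1&3&-2\\1&1&2&-3\end{pmatrix}.
\]
Direct multiplication gives
\[
N^2=0,\qquad N^TK+KN=0,\qquad x_0N=(1,1,2,-3).
\]
Hence $g_t=I+tN$ lies in $\mathrm{GL}_4(\Z)$ and satisfies $g_t^TKg_t=K$ and $x_0g_t=x_t$. The block diagonal matrix $\operatorname{diag}(1,g_t,I_{n-5})$ therefore transforms the companion of $P_0$ into that of $P_t$.

The form of $P_0\setminus1$ has signature $(n-3,2)$. Its Schur complement in $G$ is $2+\frac45m^2-2(m-1)$, which is positive for every $m$. So $G$ has signature $(n-2,2)$.

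(2) Let $t\geq2$. The triangle on $1,4,5$ has weights $3<m(2t+1)<3mt$ and Markov constant $9+m^2(1-5t-5t^2)<0$. By Proposition~\ref{prop:known}, $P_t$ is non-mutation-acyclic. The triangle is ascending at vertex $4$, since $3m(2t+1)-3mt>3mt$. It is ascending at the other two vertices because they lie on its largest weight. So $P_t$ is a multifork both with $D=\{4\}$ and with $D=\{5\}$.

Call a mutation sequence starting from $P_t$ \emph{reduced} if, between any two occurrences of a vertex, there is a mutation at a vertex adjacent to it at that time. Mutations at nonadjacent vertices commute, so a shortest sequence leading to a given quiver is reduced.

Given a reduced sequence, start with $D=\{5\}$ if the first of its terms in $\{4,5\}$ is $4$, and with $D=\{4\}$ otherwise. Update $D$ as in Lemma~\ref{lem:fork}. A vertex leaves $D$ as soon as a vertex adjacent to it is mutated, and $4$ and $5$ stay adjacent because weights do not decrease. It follows by induction that each term of the sequence lies outside the current set $D$. So every quiver along the sequence is a multifork, and every step takes the standard ordering to the standard ordering.

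Now let $Q$ be any quiver in the class of $P_t$, let $\mathbf w$ be a shortest sequence leading to it, and let $j$ be any vertex. By Lemma~\ref{lem:fork}, $j$ is proper in the standard ordering of $Q$. We claim that proper mutation at $j$ gives the standard ordering of $\mu_jQ$. If $\mathbf w$ followed by $j$ is reduced, this was just proved. Otherwise the last occurrence of $j$ in $\mathbf w$ can be commuted to the end. The result is another shortest sequence, whose last step takes $\mu_jQ$ to $Q$ with their standard orderings. The claim follows because proper mutation is an involution. Thus $P_t$ is totally proper.

(3) No weight decreases along a reduced sequence, so $P_t$ has the least number of arrows in its mutation class. This number strictly increases with $t$.
\end{proof}

The exchange matrices of $P_t$ and $P_0$ agree modulo $t$, which gives the following consequence.

\begin{corollary}
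Let $n\geq5$ and $q\geq1$. The integral congruence class of $U$ and the matrix $B\bmod q$ together do not determine whether a connected totally proper quiver of rank $n$ and signature $(n-2,2)$ is mutation-acyclic.
\end{corollary}

\begin{proof}
Compare $P_0$ with $P_{2q}$.
\end{proof}

This covers the Markov invariant, the Alexander polynomial, and the Alexander lattices of \cite{FN}, as well as the determinant and the Smith normal form of $B$.

\section{Conclusion}\label{sec:conc}

The criterion given by the Markov constant is a statement about the signature of a quadratic form. In that form it extends, as a sufficient condition, to totally proper quivers of every rank. From rank 5 on, the full congruence class of $U$ cannot decide mutation-acyclicity once the form has two negative eigenvalues.

Two questions are not settled here. First, our examples begin in rank 5. We do not know whether the congruence class of $U$ decides mutation-acyclicity for totally proper quivers of rank 4 with $\nu\geq2$. Second, total properness is a condition on a whole mutation class. Corollary~\ref{cor:iff} shows that a finite search tests it when $\nu\leq1$, but our argument gives no such test in other signatures.

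\end{document}
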